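\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cC}{\mathcal C}
\newcommand{\cB}{\mathcal B}
\newcommand{\hS}{\hat{\mathcal S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}

\title{Matching the Volume of Boolean Support Rules\\ with a Sample Logarithmic in the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Describing where an observational study applies begins with its support: a set of small volume that holds a fraction $\alpha$ of the population. Boolean rules are a natural benchmark for this task. With $d$ covariates, $K$ clauses and no limit on clause length, uniform convergence asks for order $Kd$ samples. We show that exponentially fewer in $d$ suffice. For covariates with a fixed number of levels and for every distribution, $O(K\log(2K/\eps)\log d/\eps^2)$ samples yield, with high probability, a set of coverage $\alpha-\eps$ that is no larger than the best $K$-clause DNF rule of coverage $\alpha$. For binary covariates, large $d$, $K\le\sqrt d$, fixed $\alpha\in[1/2,1)$ and small $\eps$, this is optimal up to a factor $\log(1/\eps)$. The estimate is built from checklists, which are clauses that tolerate a limited number of exceptions. In the same regime, ordinary rules cannot achieve this. An estimator that returns a DNF of polynomial size needs $\Omega(Kd/\log d)$ samples, and one that returns a CNF of polynomial size needs $d^{\Omega(1)}$, even if it may exceed the optimal volume by a factor $2^{\sqrt d}$.
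\end{abstract}

\section{INTRODUCTION}

A causal estimate should come with a description of the subjects it applies to. \citet{oberst} obtain one by intersecting a minimum-volume set of the covariates with the region of bounded treatment propensity, and they express both as Boolean rules. They leave open how the approach scales with the number of covariates. We answer the statistical part of this question for the minimum-volume step. Two situations show what is at stake.

\emph{Scenario 1: Long criteria.} A cohort drawn from medical records may be constrained on hundreds of variables. Its support then fills an exponentially small part of the covariate space. An additive error in volume is uninformative at this scale, and a restriction to short clauses excludes the right answer.

\emph{Scenario 2: Rare or impossible.} In a small cohort, most diagnosis codes never occur. Some are ruled out by the design of the study. The others are merely rare, and a new subject will carry a few of them. A clause has to allow or forbid each code, although the data do not reveal which codes are of which kind.

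The second scenario suggests that the sample must grow linearly with the dimension. We prove that this is nearly so for an estimator that reports a disjunction of polynomially many clauses. It is not so for support estimation itself. A description such as ``at most three codes not seen in the study'' avoids the individual decisions. We show that descriptions of this type match the volume of the best rule for every distribution.

Our contributions are the following. (i) For covariates with finitely many levels, we give an estimator that loses nothing in volume against rules with arbitrarily long clauses, loses $\eps$ in coverage, and uses a sample logarithmic in the dimension (Theorem~\ref{thm:upper}). (ii) For binary covariates and at most $\sqrt d$ clauses, we prove a lower bound that matches it up to a factor $\log(1/\eps)$ (Theorem~\ref{thm:lower}). (iii) In the same setting, we prove that polynomial-size rules in either normal form need exponentially more data as a function of the dimension. For disjunctive rules we determine the trade-off between sample size and rule size up to logarithmic factors (Theorem~\ref{thm:rules}).

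\section{RELATED WORK}

The classical estimator of a minimum-volume set is the smallest member of a class with enough empirical mass \citep{polonik,scott}. Its distribution-free analysis uses uniform convergence. Rules with $K\le\sqrt d$ clauses on $d$ binary covariates have VC dimension $\Theta(Kd)$, so this gives $O(Kd/\eps^2)$ samples. To our knowledge, that is the best earlier bound for our problem. Theorem~1 of \citet{oberst} is logarithmic in $d$, but it controls a penalized volume additively. Its sample size is proportional to $1/\lambda_1$, where $\lambda_1$ is the penalty per condition, and its clauses have at most $1+\log_2(1/\lambda_1)$ conditions. It is therefore exponential in clause length.

\citet{gao} study multiplicative volume guarantees for arbitrary distributions. Using order $d^2$ samples, they compete with Euclidean balls up to a factor $\exp(\tilde O(\sqrt d))$ in polynomial time, and they show that a much weaker guarantee is NP-hard if the output must be a ball. Their separation concerns running time. Ours concerns sample size and needs no complexity assumption.

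Logarithmic dependence on $d$ is known under a model for the data. \citet{de} find candidate clauses from the coordinates on which $O(\log d)$ uniformly drawn satisfying assignments agree. \citet{chen} learn mixtures of a fixed number of uniform distributions on subcubes from polylogarithmically many samples. We borrow the idea of reading a clause from a few points. For arbitrary distributions the clause cannot be recovered in this way. Our key observation is that each part of it that we fail to recover frees volume, and that this volume pays for the resulting errors.

On a finite domain, a set of bounded size is a list. List learning is characterized by variants of the DS dimension \citep{charikar,pabbaraju}, and multiclass learners may need to predict outside their class \citep{daniely}. These results do not evaluate the sample complexity for Boolean rules. Our generalization argument combines sample compression \citep{littlestone} with chaining, and the proof of Theorem~\ref{thm:rules}(c) follows the greedy pattern of core-set constructions \citep{badoiu}. Checklists are an established form of interpretable classifier \citep{murphy,zhang}.

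\section{DEFINING ACCURATE SUPPORT ESTIMATES}

We ask three things of an estimate: (D.1) it covers nearly the requested share of the population; (D.2) its volume is comparable to that of the best rule, however small this is; (D.3) both hold without assumptions on the distribution.

Let $\cX=\{0,\dots,q-1\}^d$ with $d,q\ge2$. Thus $q=2$ gives binary covariates and $q=10$ gives covariates binned by deciles. We observe $x_1,\dots,x_m$, drawn independently from an unknown distribution $P$, and write $P_m$ for the empirical distribution. The volume of $S\subseteq\cX$ is its cardinality $|S|$. Logarithms without a subscript are natural.

A \emph{literal} is a pair $(j,a)$, and a point \emph{has} this literal if its $j$th coordinate is $a$. A \emph{clause} is a product set $C=C_1\times\dots\times C_d$, and it \emph{allows} the literals $(j,a)$ with $a\in C_j$. A rule in disjunctive normal form (DNF) is a union of clauses. A rule in conjunctive normal form (CNF) with $M$ clauses is the complement of a DNF with $M$ clauses. For $\alpha\in(0,1]$, the benchmark is
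\[
v_K(\alpha):=\min\{|\cC| : \cC\text{ is a DNF with at most $K$ clauses and }P(\cC)\ge\alpha\}.
\]
Clause length is unrestricted, so the benchmark includes decision trees with $K$ leaves and any depth. A possibly randomized estimator $\hS$ is \emph{$(\eps,\Gamma)$-accurate} if, for every $P$, with probability at least $0.9$,
\[
P(\hS)\ge\alpha-\eps\qquad\text{and}\qquad|\hS|\le\Gamma\,v_K(\alpha).
\]

A \emph{checklist} is given by two lists of literals and two tolerances $r_1,r_2$. It contains the points that have at most $r_1$ literals from the first list and at most $r_2$ from the second. A clause is a checklist with zero tolerances.

\subsection{Application to Overlap and Policy Evaluation}

Let $\cB$ be the set on which estimated propensities exceed a threshold, either for all treatments or for those used by a target policy \citep{oberst}. Suppose that $\cB$ is fitted on separate data. The subjects who fall in $\cB$ are then a sample from $P(\cdot\mid\cB)$. If $\hS$ is an $(\eps,1)$-accurate estimate from these subjects, then $\hS\cap\cB$ covers a fraction $\alpha-\eps$ of that population and is no larger than any $K$-clause rule covering a fraction $\alpha$ of it. Our bounds do not include the cost of estimating the propensities.

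\section{SEEDCHECK: CHECKLISTS FOR SUPPORT}

Our estimator, SeedCheck, has three steps:
\begin{enumerate}
\item[(i)] Form clauses and checklists from small groups of sample points, called seeds.
\item[(ii)] Select a union of these pieces with least volume, subject to coverage constraints.
\item[(iii)] Delete a small part of the union to remove any excess volume.
\end{enumerate}
Fix $\eps\in(0,1)$ and put
\[
\eta=\eps/6,\qquad R=\lceil\log_2(1/\eta)\rceil,\qquad J=\lceil1/\eta\rceil,\qquad b^*=\lceil2q\log_2(KRJ)\rceil.
\]

\subsection{Estimation of a Clause from Seeds}

Let $h$ be the binary entropy in bits. Fix a rational $\rho\in(0,1/2]$ of order $1/(q\log 2q)$ with $h(\rho)\le1/(4q)$. Since $h(\rho)\ge2\rho$, we have $\rho\le1/(8q)$. Set
\[
\theta=\rho/16,\qquad t=\lceil(3/\theta)\log(9dq)\rceil,\qquad L=\log_2(dq+1).
\]
Given a multiset $\sigma$ of $t$ seeds, call a literal \emph{common} if its frequency in $\sigma$ exceeds $2\theta$, \emph{unseen} if its frequency is zero, and \emph{rare} otherwise. For an integer $0\le b\le dq$, define the checklist
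\[
\Phi(\sigma,b):=\Big\{x: x\text{ has at most $\rho b$ rare literals and at most $\tfrac{b}{4qL}$ unseen literals}\Big\}.
\]

The number $b$ stands for the literals that an unknown clause $C$ allows but that are not common. Lemma~\ref{lem:half} shows that, for any data inside $C$, suitable seeds give a checklist that covers half of the data and has volume at most $2^{-b/(2q)}|C|$. If $b$ is large, the checklist costs almost no volume. If $b$ is small, we can specify $C$ exactly by naming the missing literals. Both descriptions are short.

Accordingly, a \emph{piece} is one of the following, with $\sigma$ taken from the sample: the empty set, a checklist $\Phi(\sigma,b)$, or a clause that allows the common literals of $\sigma$ and at most $b^*$ others.

\subsection{Selecting and Trimming the Union}

A \emph{chain} is a sequence $\emptyset=G_0\subseteq G_1\subseteq\dots\subseteq G_R$ in which each $G_k$ is the union of $G_{k-1}$ and $K$ pieces. Step (ii) solves
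\begin{equation}\label{eq:erm}
\text{minimize }|G_R|\text{ over chains}\quad\text{subject to}\quad P_m(G_k)\ge\alpha-\eta-2^{-k},\quad k=0,\dots,R.
\end{equation}
Let $\hat G$ be the last set of an optimal chain, or $\cX$ if no chain is feasible.

In step (iii), we take $J$ disjoint intervals in the lexicographic order of $\cX$, each containing exactly $\lfloor|\hat G|/(J+1)\rfloor$ points of $\hat G$. The estimate $\hS$ is $\hat G$ minus the interval of least empirical mass. The following result, like the later ones, is proved in the supplement.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. Let $P$ be any distribution on $\cX$, and let $K\ge1$, $\alpha\in(0,1]$ and $\eps,\delta\in(0,1)$. If
\[
m\ \ge\ C\,\frac{q\log(2q)\cdot K\log(2K/\eps)\log(dq)+\log(1/\delta)}{\eps^2},
\]
then with probability at least $1-\delta$,
\[
P(\hS)\ge\alpha-\eps\qquad\text{and}\qquad|\hS|\le v_K(\alpha).
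\]
On the same event, $\hat G\supseteq\hS$ is a union of at most $K\lceil\log_2(6/\eps)\rceil$ checklists and $|\hat G|\le(1+\eps)v_K(\alpha)$. For fixed $K,q,\eps,\delta$ and the smallest such $m$, the running time is polynomial in $d$.
\end{theorem}

\noindent\textbf{Remark.} The bound involves neither the length of the clauses nor the size of $v_K(\alpha)$. It does not conflict with VC lower bounds, because we neither identify a good rule nor estimate the mass of every rule. Step (iii) only removes the factor $1+\eps$, and a user who wants a readable description can report $\hat G$.

\section{LOWER BOUNDS}

We now ask two questions. (i) \textbf{Can any estimator use fewer samples?} (ii) \textbf{What does it cost to report an ordinary Boolean rule?} In both theorems, $c>0$ and $d_0$ are absolute constants, and no limit is placed on computation.

\subsection{Arbitrary Estimators}

\begin{theorem}\label{thm:lower}
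Let $q=2$, $d\ge d_0$ and $K\le\sqrt d$.
\begin{enumerate}
\item[(a)] If $\alpha\in[1/2,1)$ and $\eps\le(1-\alpha)/12$, every $(\eps,1)$-accurate estimator needs
\[
m\ge c\,(1-\alpha)\,K\log(2K)\log d\,/\,\eps^2.
\]
\item[(b)] If $\alpha-\eps\ge1/3$, every $(\eps,2^{\sqrt d})$-accurate estimator needs $m\ge cK\log d$.
\end{enumerate}
\end{theorem}

For fixed $\alpha$, part (a) differs from Theorem~\ref{thm:upper} only in having $\log(2K)$ in place of $\log(2K/\eps)$. The two agree up to constants whenever $1/\eps$ is at most a fixed power of $2K$. Part (b) shows that even a very large allowance in volume does not remove the term $K\log d$.

\subsection{Estimators that Report Boolean Rules}

\begin{theorem}\label{thm:rules}
Let $q=2$, $d\ge d_0$, $K\le\sqrt d$ and $\alpha-\eps\ge1/3$.
\begin{enumerate}
\item[(a)] An $(\eps,2^{d/4})$-accurate estimator whose output is always a DNF with at most $M\le2^{cd}$ clauses needs $m\ge cKd/\log(2M)$.
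\item[(b)] For $\kappa\ge1$, an $(\eps,2^{\sqrt d})$-accurate estimator whose output is always a CNF with at most $d^\kappa$ clauses needs $m\ge c\,d^{1/(9\kappa)}/(\kappa\log^2d)$.
\item[(c)] If $2K\le M\le2^{d/2}$, there is an $(\eps,1+\eps)$-accurate estimator whose output is always a DNF with at most $M$ clauses and that uses
\[
m=O\!\left(\frac{Kd}{\log(M/K)}\cdot\frac{\log^2d\,\log(2K/\eps)}{\eps^2}\right).
\]
\end{enumerate}
\end{theorem}

Parts (a) and (b) apply to the support rules of \citet{oberst} whenever these have the stated size, whatever the penalties, the solver or the number of reference samples. Part (a) also applies to decision trees with $M$ leaves. Table~\ref{tab} collects the bounds for a fixed benchmark.

\begin{table}[h]
\centering
\caption{Samples needed for $(\eps,1+\eps)$-accuracy on $d$ binary covariates, for fixed $K$, $\alpha$ and $\eps$ with $\alpha-\eps\ge1/3$.}\label{tab}
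\begin{tabular}{ll}
\toprule
Form of the output & Sample size\\
\midrule
Any set & $\Theta(\log d)$\\
Union of $K\lceil\log_2(6/\eps)\rceil$ checklists & $\Theta(\log d)$\\
CNF of polynomial size & at least $d^{\Omega(1)}$\\
DNF of polynomial size & $d^{1-o(1)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{CONCLUSION}

For covariates with a fixed number of levels, the volume of the best $K$-clause support rule can be matched from a sample logarithmic in the dimension, for every distribution and with a small loss in coverage. The polynomial cost in dimension arises from requiring the answer to be a short DNF or CNF, and it disappears once clauses may tolerate exceptions. These results are theoretical: our constants are large, and SeedCheck runs in polynomial time only when its other parameters are fixed. The bound grows with the number of levels and says nothing about unbinned continuous covariates. Practical solvers for \eqref{eq:erm}, the remaining factor $\log(1/\eps)$ and the exact trade-off for CNF outputs remain open.

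\appendix
\section*{Supplementary Material}

The supplement has two parts.
\begin{itemize}
\item \textbf{Upper bounds:} a covering lemma, a generalization lemma, and the proofs of Theorems~\ref{thm:upper} and~\ref{thm:rules}(c).
\item \textbf{Lower bounds:} one construction for Theorem~\ref{thm:lower}(a), and another for Theorems~\ref{thm:lower}(b), \ref{thm:rules}(a) and~\ref{thm:rules}(b).
\end{itemize}

\section{Theoretical Results on Checklists}

\subsection{Bounds on the volume of a checklist}

\begin{lemma}\label{lem:half}
Let $S$ be a nonempty finite multiset of points in a clause $C$. There is a multiset $\sigma$ of $t$ points of $S$ with the following property. If $b$ is the number of literals that $C$ allows and that are not common in $\sigma$, then $\Phi(\sigma,b)$ contains at least half of $S$, and
\[
|\Phi(\sigma,b)|\le2^{-b/(2q)}|C|.
\]
\end{lemma}

\begin{proof}
\emph{Choice of seeds.} Draw $t$ seeds independently and uniformly from $S$. Let $p_u$ and $\hat p_u$ be the frequencies of a literal $u$ in $S$ and among the seeds. By Chernoff's bounds, each of the implications
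\begin{equation}\label{eq:freq}
p_u\ge4\theta\Rightarrow\hat p_u>2\theta,\qquad p_u\le\theta\Rightarrow\hat p_u\le2\theta,\qquad p_u>\theta\Rightarrow\hat p_u>0
\end{equation}
fails with probability at most $e^{-\theta t/3}\le1/(9dq)$. All three therefore hold for all $dq$ literals with probability at least $2/3$.

Let $U$ be the set of allowed literals with $p_u\le\theta$. Since $p(1-p)^t\le1/(et)$ on $[0,1]$, Markov's inequality shows that
\begin{equation}\label{eq:missing}
\sum_{u\in U:\ \hat p_u=0}p_u\le|U|/t
\end{equation}
holds with probability at least $1-1/e$. As $1/3+1/e<1$, we can fix seeds satisfying both \eqref{eq:freq} and \eqref{eq:missing}.

\emph{Coverage.} Every rare literal occurs in a seed and so is allowed. Hence there are at most $b$ rare literals, and each has $p_u<4\theta$. On average, a point of $S$ thus has at most $4\theta b=\rho b/4$ rare literals.

By \eqref{eq:freq}, no literal in $U$ is common, so $|U|\le b$. Also, every unseen literal with $p_u>0$ lies in $U$. By \eqref{eq:missing}, a point of $S$ has on average at most $b/t$ unseen literals. This is at most $b/(16qL)$, because $t\ge384q\log(9dq)$. By Markov's inequality, each of the two tolerances is exceeded by at most a quarter of $S$.

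\emph{Volume.} Let $A_j\subseteq C_j$ be the set of common values in coordinate $j$. It is nonempty because $2\theta<1/q$. A point of $\Phi(\sigma,b)$ is determined by its rare literals, its unseen literals and a common value in each remaining coordinate. Therefore
\[
|\Phi(\sigma,b)|\le\Big(\sum_{i\le\rho b}\binom bi\Big)(dq+1)^{b/(4qL)}\prod_j|A_j|
\le2^{h(\rho)b}\,2^{b/(4q)}\prod_j|A_j|\le2^{b/(2q)}\prod_j|A_j|.
\]
The clause $C$ is obtained from $\prod_jA_j$ by allowing $b$ more literals. Each addition multiplies the volume by at least $1+1/q\ge2^{1/q}$. So $|C|\ge2^{b/q}\prod_j|A_j|$, and the bound follows.
\end{proof}

\begin{lemma}\label{lem:chain}
For every sample and every DNF $\cC$ with at most $K$ clauses, there is a chain with $|G_R|\le(1+1/J)|\cC|$ and $P_m(G_k)\ge P_m(\cC)-2^{-k}$ for $k=0,\dots,R$.
\end{lemma}

\begin{proof}
Assign each sample point in $\cC$ to one clause that contains it. In round $k$, consider each clause $C$ that has assigned points outside $G_{k-1}$, and apply Lemma~\ref{lem:half} to those points. If $b\le b^*$, then $C$ is itself a piece, and we add it. Otherwise we add $\Phi(\sigma,b)$, whose volume is at most $2^{-b^*/(2q)}|C|\le|\cC|/(KRJ)$.

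Each round at least halves the number of uncovered assigned points, which gives the coverage bound. The added clauses lie inside $\cC$, and at most $KR$ other pieces are added. This gives the volume bound.
\end{proof}

\subsection{Generalization of chains}

The next lemma holds for any definition of a piece with a short description.

\begin{lemma}\label{lem:gen}
Let $m\ge t$. Suppose that every piece is a fixed function of a multiset of $t$ sample points and of one of $W$ labels. Put
\[
\Lambda=K\big(t\log(2em/t)+\log W\big)+\log(4/\delta),
\]
and assume $\Lambda/m\le\eta^2/400$. Then with probability at least $1-\delta/3$, every chain satisfies
\[
P(G_R)\ \ge\ \sum_{k=1}^R\min\{P_m(G_k\setminus G_{k-1}),\,2^{1-k}\}-\eta .
\]
If $\log W=O(t\log(2K/\eps))$, the assumption holds for all $m\ge C(Kt\log(2K/\eps)+\log(1/\delta))/\eps^2$, where $C$ is a sufficiently large constant.
\end{lemma}

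\begin{proof}
Describe a piece by its sample indices and its label. There are at most $\binom{m+t-1}{t}W\le(2em/t)^tW$ such descriptions. Fix a description of the first $k$ rounds of a chain, and condition on the sample points it names. There are at most $kKt\le k\Lambda$ of them. The set $\Delta=G_k\setminus G_{k-1}$ is now fixed, and the other sample points are independent draws from $P$.

If $P(\Delta)\le2^{1-k}$, Bernstein's inequality for the other points gives, with probability at least $1-e^{-k\Lambda}$,
\[
P_m(\Delta)\le P(\Delta)+e_k,\qquad e_k:=\sqrt{2^{2-k}k\Lambda/m}+2k\Lambda/m .
\]
The last term includes the contribution of the named points. Hence $P(\Delta)\ge\min\{P_m(\Delta),2^{1-k}\}-e_k$, and this inequality is trivial if $P(\Delta)>2^{1-k}$.

A union bound over all descriptions and all $k$ gives failure probability at most $\sum_{k\ge1}(\delta/4)^k\le\delta/3$. Since $\sum_k\sqrt{k2^{-k}}<4.5$ and $R^2\eta\le3$,
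\[
\sum_{k=1}^Re_k\le9\sqrt{\Lambda/m}+2R^2\Lambda/m\le\eta .
\]
Summing over the disjoint sets $G_k\setminus G_{k-1}$ proves the first claim.

For the second, write $z=m/t$. The term $Kt\log(2em/t)/m=K\log(2ez)/z$ decreases in $z\ge1$. At $z=CK\log(2K/\eps)/\eps^2$ it is $O(\eps^2\log C/C)$. The remaining terms of $\Lambda/m$ are $O(\eps^2/C)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

A label marks the empty set, or gives an integer $b\le dq$, or gives a set of at most $b^*$ literals. So we may take $W=(dq+1)^{b^*+1}$, and $\log W=O(t\log(2K/\eps))$. As $t=O(q\log(2q)\log(dq))$, Lemma~\ref{lem:gen} applies at the stated sample size.

Let $\cC^*$ attain $v_K(\alpha)$. By Hoeffding's inequality, $P_m(\cC^*)\ge\alpha-\eta$ except with probability $e^{-2m\eta^2}$. By the Dvoretzky--Kiefer--Wolfowitz inequality \citep{massart}, the empirical and true distribution functions for the lexicographic order differ by at most $\eta$ everywhere, except with probability $2e^{-2m\eta^2}$. Since $m\eta^2\ge400\log(4/\delta)$, these two events and that of Lemma~\ref{lem:gen} hold together with probability at least $1-\delta$. Assume that they do.

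\emph{Volume.} By Lemma~\ref{lem:chain}, problem \eqref{eq:erm} is feasible and $|\hat G|\le(1+1/J)v_K(\alpha)$. Because $v_K(\alpha)$ is an integer,
\[
|\hS|=|\hat G|-\Big\lfloor\frac{|\hat G|}{J+1}\Big\rfloor=\Big\lceil\frac{J|\hat G|}{J+1}\Big\rceil\le v_K(\alpha).
\]

\emph{Coverage.} Consider the sum in Lemma~\ref{lem:gen} for the selected chain. If $P_m(G_k\setminus G_{k-1})\le2^{1-k}$ for every $k$, the sum equals $P_m(G_R)\ge\alpha-2\eta$. Otherwise let $k$ be the first index at which this fails. The sum is then at least $P_m(G_{k-1})+2^{1-k}\ge\alpha-\eta$. In both cases $P(\hat G)\ge\alpha-3\eta$. The deleted interval has empirical mass at most $1/J\le\eta$, and hence true mass at most $3\eta$. Thus $P(\hS)\ge\alpha-6\eta=\alpha-\eps$.

\emph{Running time.} With $K,q,\eps,\delta$ fixed, we have $t=O(\log d)$, $m/t=O(1)$ and $b^*=O(1)$. So there are $d^{O(1)}$ pieces and $d^{O(1)}$ chains. Membership in $G_R$ depends on at most $2KR$ counters with values in $\{0,\dots,d\}$. Dynamic programming over the coordinates therefore counts the points of $G_R$ with any given prefix in polynomial time. This yields $|G_R|$ and the endpoints of the intervals in step (iii). \qed

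\subsection{Proof of Theorem~\ref{thm:rules}(c)}

Put $u=\lceil d\log_2(d+1)/\log_2(M/K)\rceil$. Then $u\ge2\log_2(d+1)$ and $(d+1)^{d/u}\le M/K$.

Let $S$ be a nonempty set of points in a clause $C$, which is now a subcube. Start with one seed from $S$. Let $H$ be the smallest subcube containing the seeds, and let $g=\dim C-\dim H$. As long as some point of $S$ violates more than $g/u$ of the conditions of $H$, add it as a seed. Each addition multiplies $g$ by less than $1-1/u$. The process therefore stops with at most $t'=\lceil u\log d\rceil+1$ seeds, which we pad to exactly $t'$ by repetition.

The points that violate at most $\lfloor g/u\rfloor$ conditions of $H$ now include all of $S$. They form a union of at most $(d+1)^{g/u}\le\min\{M/K,2^{g/2}\}$ translates of $H$, with total volume at most $2^{-g/2}|C|$. If $g>g^*:=\lceil2\log_2(K/\eps)\rceil$, this volume is at most $\eps|C|/K$. If $g\le g^*$, we use $C$ itself, which is specified by the seeds and $g$ coordinates.

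Redefine a piece to be the empty set, or the hull $H$ of $t'$ sample points with an integer tolerance of at most $d/u$, or such a hull with at most $g^*$ coordinates freed. Then $\log W=O(\log(2K/\eps)\log d)$. Return the smallest union $G$ of $K$ pieces with $P_m(G)\ge\alpha-\eta$, or $\cX$ if there is none. This is a DNF with at most $M$ clauses.

If $P_m(\cC^*)\ge\alpha-\eta$, the construction above, applied to each clause of $\cC^*$, gives $|G|\le(1+\eps)v_K(\alpha)$. Lemma~\ref{lem:gen}, with $t'$ seeds, $\delta=0.1$ and the chain $G_1=\dots=G_R=G$, gives $P(G)\ge\alpha-2\eta$. Both events hold with probability at least $0.9$ for some $m=O(Kt'\log(2K/\eps)/\eps^2)$, which is the stated bound. \qed

\section{Lower Bounds on the Sample Size}

Throughout, $\cX=\{0,1\}^d$, $K\le\sqrt d$ and $d$ is large. Terms $o(1)$ tend to zero as $d\to\infty$, uniformly in the other parameters. In each proof we draw $P$ from a prior and show that the estimator fails on average. Conditioning on the sample includes conditioning on any independent randomness used by the estimator.

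\subsection{Proof of Theorem~\ref{thm:lower}(a)}

\emph{A family of rules.} Let $\mu$ be the uniform distribution on $\cX$. Put $\ell=\lceil\log_2(8K)\rceil$ and $u=\lfloor\log_2(1+K/256)\rfloor<\ell$. By Bertrand's postulate, there is a prime $B$ with $\max\{\ell,d^{1/3}\}\le B\le d/(K\ell)$. Index $K\ell B$ of the coordinates by triples $(j,i,z)$ with $1\le j\le K$, $1\le i\le\ell$ and $z\in\mathbb F_B$.

There are $Q=B^{u+1}$ polynomials of degree at most $u$ over $\mathbb F_B$, and $\log Q=\Omega(\log(2K)\log d)$. For such a polynomial $\tau$, let $C_{j,\tau}$ be the clause that requires coordinate $(j,i,\tau(i))$ to equal one for every $i\le\ell$. Let $f_{j,\tau}=2^\ell\mathbf 1_{C_{j,\tau}}$, which is a density with respect to $\mu$. Under $\mu$, functions with different $j$ are independent. Distinct polynomials agree at no more than $u$ points, so
\begin{equation}\label{eq:cov}
\Var_\mu(f_{j,\tau})\le2^\ell\le16K,\qquad\operatorname{Cov}_\mu(f_{j,\tau},f_{j,\tau'})\le2^u-1\le K/256\quad(\tau\ne\tau').
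\end{equation}

Draw polynomials $T_1,\dots,T_K$ independently and uniformly. Put $\cC_T=\bigcup_jC_{j,T_j}$ and $f_T=\frac1K\sum_jf_{j,T_j}$. The number $v=\mu(\cC_T)\le1/8$ does not depend on $T$. Define
\[
a=\frac{3\eps}{1-\alpha}\le\frac14,\qquad\lambda=\frac{1-\alpha}{(1-a)(1-v)},\qquad P_T=(1-\lambda)\,\delta_{\mathbf 1}+\lambda\,(1-a+af_T)\,\mu,
\]
where $\delta_{\mathbf 1}$ is the point mass at the all-ones vector. We have $1-\alpha\le\lambda\le\frac{32}{21}(1-\alpha)<1$ and $P_T(\cC_T)=\alpha$. A successful estimate must therefore satisfy $\mu(\hS)\le v$. Let $H=\hS$ if it does, and $H=\emptyset$ otherwise.

\emph{Information in the sample.} Let $P_0=(1-\lambda)\delta_{\mathbf 1}+\lambda\mu$. The Kullback--Leibler divergence is jointly convex and at most the $\chi^2$ divergence, so
\[
\mathrm{KL}(P_T\|P_0)\le\lambda a^2\Var_\mu(f_T)\le16\lambda a^2.
\]
Let $I_j$ be the mutual information between $T_j$ and the sample. As the $T_j$ are independent, $\sum_jI_j$ is at most the information between $T$ and the sample, which is at most $16\lambda a^2m$. Suppose that
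\begin{equation}\label{eq:few}
16\lambda a^2m\le K\log Q/100 .
\end{equation}

Let $w_j$ be the posterior distribution of $T_j$. Call $\tau$ \emph{heavy} for $j$ if $w_j(\tau)>Q^{-1/2}$, and let $\beta_j$ be the posterior mass of the heavy polynomials. There are at most $\sqrt Q$ of them, so the entropy of $w_j$ is at most $\log2+(1-\beta_j/2)\log Q$. Hence $\E\beta_j\le2(I_j+\log2)/\log Q$, and by \eqref{eq:few},
\[
\frac1K\sum_j\E\beta_j\le0.02+o(1).
\]

\emph{Coverage.} Let $g_j=\sum_{\tau\text{ not heavy}}w_j(\tau)f_{j,\tau}$ and $g=\frac1K\sum_jg_j$. By \eqref{eq:cov}, $\Var_\mu(g_j)\le K/256+16KQ^{-1/2}$. By independence across $j$, $\Var_\mu(g)\le1/256+o(1)$. Also $\int g\,d\mu\le1$, so
\[
\int_Hg\,d\mu\le\mu(H)+\sqrt{\Var_\mu(g)}\le\frac18+\frac1{16}+o(1).
\]
Adding the heavy part and averaging over the sample gives $\E\int_Hf_T\,d\mu\le1/4$. With probability at least $1/2$, we thus have $\int_Hf_T\,d\mu\le1/2$. In that case
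\[
P_T(H)\le(1-\lambda)+\lambda\big((1-a)v+a/2\big)=\alpha-\lambda a/2<\alpha-\eps,
\]
and the estimator fails. So \eqref{eq:few} is false for an accurate estimator. Since $\lambda a^2\le14\eps^2/(1-\alpha)$, the claim follows. \qed

\subsection{A model with hidden coordinates}

The remaining proofs formalize Scenario~2. Use $\lceil\log_2K\rceil$ coordinates to encode a group $j\in\{1,\dots,K\}$, and let $N$ be the number of other coordinates. Fix $\pi\in[d^{-1/2},1/128]$ and $p\in(0,1/2]$. For each group, form a set $F_j$ by including each of the $N$ coordinates independently with probability $\pi$. A draw from $P$ has a uniform group $j$, independent Bernoulli$(p)$ values on $F_j$, and zeros on the rest of the $N$ coordinates.

By Chernoff's bound, all the $|F_j|$ lie within $(\pi N)^{0.6}$ of $\pi N$ with probability $1-o(1)$. On this event $v_K(\alpha)\le K2^k$, where $k:=\pi N+(\pi N)^{0.6}$. Take an $(\eps,\Gamma)$-accurate estimator with $\alpha-\eps\ge1/3$. Let $H=\hS$ if $|\hS|\le\Gamma K2^k$, and $H=\emptyset$ otherwise. For a new draw $X$ from $P$, averaging over the prior and the sample gives
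\begin{equation}\label{eq:need}
\Pr(X\in H)\ge(0.9-o(1))/3>0.29 .
\end{equation}

Let $j$ be the group of $X$ and let $m_j$ be the number of sample points in this group. By Markov's inequality, $m_j\le10m/K$ with probability at least $0.9$. Let $Z\subseteq F_j$ be the set of coordinates, among the $N$, on which one of these points equals one. Given the sample and $j$, the $N$ coordinates of $X$ are independent. They are Bernoulli$(p)$ on $Z$ and Bernoulli$(p_0)$ outside $Z$, where by Bayes' rule
\begin{equation}\label{eq:post}
p_0=\frac{p\,\pi(1-p)^{m_j}}{1-\pi+\pi(1-p)^{m_j}},\qquad\text{so}\qquad p\,\pi(1-p)^{m_j}\le p_0\le p\,\pi .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}(b)}

Take $\pi=1/128$, $p=1/2$ and $\Gamma=2^{\sqrt d}$, and suppose that $m\le K\log_2d/40$. Let $g=|F_j\setminus Z|$, and let $r$ be the number of ones of $X$ in $F_j\setminus Z$. This is the number of its ones outside $Z$ among the $N$ coordinates, so $r$ is determined by $X$ and the sample.

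Given $m_j$, the variable $g$ is binomial with mean $\pi N2^{-m_j}$. Given $g$, the variable $r$ is Binomial$(g,1/2)$. With probability at least $0.9-o(1)$, we therefore have $m_j\le\frac14\log_2d$, $g\ge\pi Nd^{-1/4}/2$, $r\ge g/4$ and $|F_j|\ge k-2d^{0.6}$. These imply
\[
|Z|+8r\ge|F_j|+g\ge k+d^{2/3}.
\]
By \eqref{eq:post}, $p_0\le2^{-8}$. Given the sample and $j$, any value of $X$ with $|Z|+8r\ge k+d^{2/3}$ thus has probability at most $2^{-|Z|}p_0^{\,r}\le2^{-k-d^{2/3}}$. Consequently
\[
\Pr(X\in H)\le0.1+o(1)+2^{\sqrt d}K2^k\cdot2^{-k-d^{2/3}}=0.1+o(1),
\]
which contradicts \eqref{eq:need}. \qed

\subsection{Proof of Theorem~\ref{thm:rules}(a)}

Take $\pi=1/128$, $p=1/(2+20m/K)$ and $\Gamma=2^{d/4}$. With probability at least $0.9-o(1)$, we have $m_j\le10m/K$ and $|Z|\le k$. Condition on such a sample and group. Then $(1-p)^{m_j}\ge1/2$, so $p/256\le p_0\le1/2$.

A nonempty clause of $H$ has at most $|H|$ points, so it leaves at most $d/4+\log_2K+k$ coordinates free. It therefore fixes at least $d/2$ of the $N-|Z|$ coordinates outside $Z$. The point $X$ meets each of these conditions independently with probability at most $1-p_0$. A union bound over clauses gives
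\[
\Pr(X\in H)\le0.1+o(1)+Me^{-pd/512}.
\]
By \eqref{eq:need}, the last term is at least $0.1$. This means that $2+20m/K\ge d/(512\log(10M))$. If $M\le2^{cd}$ with $c$ small enough, the right side is at least $4$, and so $m\ge Kd/(20480\log(10M))$. \qed

\subsection{Proof of Theorem~\ref{thm:rules}(b)}

Identify binary vectors with sets of coordinates. A \emph{$p$-random set} includes each coordinate independently with probability $p$. We use two published results.
\begin{itemize}
\item \citet{harris}: decreasing events for a $p$-random set are nonnegatively correlated.
\item \citet{park}: there is an absolute constant $c_0\ge1$ with the following property. Let $\mathcal A$ be a family of nonempty subsets of a ground set of size at most $d$, and suppose that a $p$-random set contains a member of $\mathcal A$ with probability less than $1/2$. Then there is a family $\mathcal G$ such that each member of $\mathcal A$ contains a member of $\mathcal G$, and $\sum_{G\in\mathcal G}(p/(c_0\log d))^{|G|}\le1/2$.
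\end{itemize}
We will show that a short CNF which accepts sparse random points must also accept many denser ones.

Since $v_K(\alpha)\le v_1(\alpha)$, we may use the hidden-coordinate model with one group. Take $\pi=d^{-1/2}$, $p=1/(2m)$, $\Gamma=2^{\sqrt d}$ and $M=d^\kappa$. Then $|H|\le2^{3\sqrt d}$ and $\pi/(4m)\le p_0\le\pi/2$. By \eqref{eq:need}, we can fix a sample with $|Z|\le2\sqrt d$, and values on $Z$, so that the restriction $\varphi$ of $H$ to the other $n\ge d/2$ coordinates accepts a $p_0$-random set with probability at least $1/4$. The formula $\varphi$ has at most $M$ clauses and at most $2^{3\sqrt d}$ solutions. Write each of its clauses as a pair $(A,B)$ of disjoint sets, which $x$ violates when $A\subseteq x$ and $B\cap x=\emptyset$.

\emph{Reduction to a monotone formula.} Let $p_1=p_0/(32\log(16M))$. Write a $p_0$-random set as an independent union $x^0\cup x^1$, where $x^1$ is $p_1$-random and $x^0$ has density between $p_0/2$ and $p_0$. Call a clause \emph{open} if $B\cap x^0=\emptyset$. The probability that some open clause has $|B|>2\log(16M)/p_0$ is at most $1/16$. By Markov's inequality, so is the probability that $|x^0|>n/2$. We can thus fix $x^0$ for which neither occurs and for which $\varphi$ accepts $x^0\cup x^1$ with probability at least $1/8$.

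List the open clauses as $(A_i,B_i)$ and put $A_i'=A_i\setminus x^0$. Let $E_i$ be the event that $i$ is the first index with $A_i'\subseteq x^1$. Given $A_i'\subseteq x^1$, both $E_i$ and $\{B_i\cap x^1=\emptyset\}$ are decreasing events in the other coordinates. The latter has probability at least $1-p_1|B_i|\ge15/16$. When both occur, clause $i$ is violated. The $E_i$ are disjoint, so Harris' inequality gives $\frac{15}{16}\sum_i\Pr(E_i)\le\frac78$.

A $p_1$-random set therefore contains no $A_i'$ with probability at least $1/15$. In particular, all $A_i'$ are nonempty. The union of four independent $(p_1/4)$-random sets has density at most $p_1$. Hence a $(p_1/4)$-random set contains no $A_i'$ with probability at least $15^{-1/4}>1/2$.

\emph{Counting solutions.} Let $a=\lceil2\kappa\rceil$ and $p_2=p_1/(4c_0\log d)\le\pi$. Apply the theorem of Park and Pham to those $A_i'$ that have size less than $a$. We may discard the members of $\mathcal G$ of size $a$ or more, since none is contained in such a set. Then
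\[
\sum_{G\in\mathcal G}\pi^{|G|}\le\tfrac12(\pi/p_2)^a,\qquad\sum_{i:\ |A_i'|\ge a}\pi^{|A_i'|}\le M\pi^a\le1 .
\]
Suppose that $(\pi/p_2)^a\le d^{1/3}$. Let $y$ be a $\pi$-random subset of the coordinates of $\varphi$ outside $x^0$, of which there are at least $d/4$. By Harris' inequality and the bound $1-z\ge e^{-2z}$ on $[0,1/2]$, the set $y$ contains no $A_i'$ with probability at least $\exp(-d^{1/3}-2)$. For each such $y$, the point $x^0\cup y$ satisfies $\varphi$.

By Chernoff's bound, $\Pr(|y|<\sqrt d/8)\le e^{-\sqrt d/32}$. Every set of size at least $\sqrt d/8$ has probability at most $d^{-\sqrt d/16}$. So for large $d$, the number of solutions of $\varphi$ is at least
\[
\big(e^{-d^{1/3}-2}-e^{-\sqrt d/32}\big)\,d^{\sqrt d/16}>2^{3\sqrt d},
\]
a contradiction. It follows that $\pi/p_2>d^{1/(3a)}\ge d^{1/(9\kappa)}$. Since $\pi/p_2=O(m\kappa\log^2d)$, the proof is complete. \qed

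\end{document}
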